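# Counting second-order cones in perspective duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perspective dual of a problem with a Huber, hinge or Vapnik misfit has a feasible set described by linear constraints and a single second-order cone. We ask how many cones are needed when the misfit is an arbitrary convex piecewise linear-quadratic function. Cones of any dimension are allowed, and linear constraints and auxiliary variables are free. For misfits that are globally Lipschitz or have bounded domain, the worst case is one cone in one variable, two cones in two variables, and unbounded in three or more. In a fixed dimension, and with rational data, the number of cones can grow as a power of the number of pieces. The lower bounds use Lebesgue's covering theorem and free groups of rotations. The upper bound uses piecewise linear isometric embeddings.

## 1. Introduction

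The usefulness of a dual problem depends on how simply its feasible set can be described. Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee [1] extended Freund's gauge duality [11] to the pair

$$
\operatorname*{minimize}_x\ \ f(x)\quad\text{subject to}\quad g(b-Ax)\le\sigma, \tag{N$_p$}
$$

$$
\operatorname*{minimize}_{y,\alpha,\mu}\ \ f^\sharp(A^Ty,\alpha)\quad\text{subject to}\quad \langle b,y\rangle-\sigma g^\sharp(y,\mu)\ge 1-(\alpha+\mu). \tag{N$_d$}
$$

Here $f$ and $g$ are nonnegative closed convex functions, $\sigma>0$, and

$$
g^\sharp(y,\mu)=\inf\{\xi>0\mid \langle y,x\rangle+\mu\le \xi g(x)\ \ \forall x\}
$$

is the perspective-polar transform of the misfit $g$. Their main computational examples have the form

$$
g(x)=\sup_{u\in\mathcal U}\ \{\langle u,Bx+c\rangle-\tfrac12\|Lu\|^2\},\qquad \mathcal U\text{ a polyhedron}. \tag{1.1}
$$

For these misfits, the feasible set $\mathcal F_d$ of (N$_d$) needs only one second-order cone, however many pieces $g$ has [1, Section 5.1].

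The functions (1.1) are piecewise linear-quadratic (PLQ) in the sense of Rockafellar [22]: the domain is a finite union of polyhedra, and the function is quadratic on each. For a general convex PLQ function, the standard disjunctive formulation [5] uses one cone per piece. How much of the saving observed in [1] is due to the PLQ property alone?

Let $\operatorname{lor}(g)$ be the least number of second-order (Lorentz) cones in an extended formulation of $\mathcal F_d$. We show that, over convex PLQ misfits on $\mathbb R^m$ that are globally Lipschitz or have bounded domain,

$$
\sup_g\ \operatorname{lor}(g)=
\begin{cases}1&\text{if } m=1,\\ 2&\text{if } m=2,\\ \infty&\text{if } m\ge3.\end{cases} \tag{1.2}
$$

In particular, there is no $k$ such that every convex PLQ function of three variables is a maximum of $k$ functions (1.1), or the value function of a program with $k$ convex quadratic constraints. We also show that the disjunctive formulation is optimal in the worst case up to a polynomial.

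The structure of PLQ functions has been studied by Sun [25] and by Cui, Chang, Hong, and Pang [6]. Del Pia and Poskin [8] describe projections of convex quadratic feasible regions. We know of no published lower bound on the number of cones needed for a PLQ function.

The usual lower bounds for conic lifts [13] do not apply to this question. Size bounds such as those of Fawzi and Parrilo [10] charge for linear inequalities, and are proved for polytopes, which here cost nothing. Fawzi [9], Averkov [2], and Saunderson [24] show that certain neighborly sets have no second-order cone lift at all, whereas our sets always have one. From these last papers we borrow the idea of assigning faces of the cones to faces of the set and sorting the assignments by type.

### 1.1. Approach

Two extreme points that lie on a common face may be forced to use the same boundary ray of some cone. That ray then propagates along chains of faces. Section 3 shows that such chains cannot be long. A lift with few cones therefore colors the incidences between extreme points and faces with few colors, in such a way that the monochromatic components are finite.

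Section 4 constructs PLQ functions for which no such coloring exists. In three variables, the incidence graph can model $\mathbb Z^d$ for any $d$, and the obstruction is its large-scale dimension in the sense of Gromov [14]. In fourteen variables, it can be a forest of high degree that carries an invariant measure. The obstruction is then an elementary case of the theory of cost of Levitt [17] and Gaboriau [12].

Section 5 treats two variables, where the incidence graph consists essentially of paths. We color it with two colors and fold each color class into one cone. The folding lemma is proved in Appendix A.

## 2. Notation and assumptions

We follow [21, 23] for convex analysis. All norms are Euclidean, and all PLQ functions are proper and convex. If $g$ is PLQ, then so is its conjugate $g^\star$, the subdifferential $\partial g$ is nonempty throughout $\operatorname{dom}g$, and the graph of $\partial g$ is a finite union of polyhedra [23, 11.14, 10.21, 12.30].

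### 2.1. The Lorentz number

A *lift with $k$ cones* of a convex set $C$ is a representation

$$
C=\pi(S),\qquad S=\{u\in P\mid \zeta_c(u)\in\mathcal L_c,\ c=1,\dots,k\}. \tag{2.1}
$$

Here $P$ is a polyhedron, $\pi$ and the $\zeta_c$ are affine, and each $\mathcal L_c=\{(t,w)\mid \|w\|\le t\}$ has any dimension of at least three. The *Lorentz number* $\operatorname{lor}(C)$ is the least possible $k$. It does not increase under affine images or affine slices. For a function, put $\operatorname{lor}(g):=\operatorname{lor}(\operatorname{epi}g)$. The next result shows that this agrees with the notation of the introduction.

**Proposition 2.1 (Invariance).** *If $g$ is closed, proper, and convex, then $\operatorname{lor}(g)=\operatorname{lor}(g^\star)$. If also $g\ge0$, this number equals $\operatorname{lor}(g^\sharp)$ and $\operatorname{lor}(\mathcal F_d)$.*

*Proof.* Let
$$
K=\{(y,\mu,\xi)\mid\langle y,x\rangle+\mu\le\xi r\ \ \forall (x,r)\in\operatorname{epi}g\}.
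$$
Take a lift of $\operatorname{epi}g$ with the fewest cones. Each $\zeta_c(S)$ meets $\operatorname{int}\mathcal L_c$, since otherwise it would lie in a ray and that cone could be replaced by linear constraints. Averaging gives a Slater point. By Lagrange duality, an affine function $a$ is nonnegative on $S$ exactly when $a-\sum_c\langle\eta_c,\zeta_c\rangle$ is nonnegative on $P$ for some $\eta_c\in\mathcal L_c$. Nonnegativity on $P$ is a polyhedral condition, so $\operatorname{lor}(K)\le\operatorname{lor}(g)$.

The slice $\xi=1$ of $K$ is $\{g^\star(y)\le-\mu\}$. Hence $\operatorname{lor}(g^\star)\le\operatorname{lor}(K)\le\operatorname{lor}(g)$, and equality follows from $g^{\star\star}=g$. If $g\ge0$, then $K=\operatorname{epi}g^\sharp$. The substitution $\xi=(\langle b,y\rangle+\alpha+\mu-1)/\sigma$ is an affine bijection from $\mathcal F_d$ onto $K$. ∎

Conjugacy exchanges functions with bounded domain and finite, globally Lipschitz functions [21, Corollary 13.3.3]. Subtracting an affine minorant makes a function nonnegative without changing its Lorentz number. We therefore assume from now on that $\operatorname{dom}g$ is bounded, and we ignore the sign of $g$.

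Call a set *elementary* if, for some polytope $\Omega$, it equals

$$
\{(x,r)\mid \tau+\|w\|^2\le r\ \text{ for some }(x,w,\tau)\in\Omega\}. \tag{2.2}
$$

The convex hull of $k$ elementary sets has a lift with $k$ cones [5]. It consists of the sums $\sum_j(x_j,r_j)$ with

$$
(x_j,w_j,\tau_j)\in\lambda_j\Omega_j,\qquad \|w_j\|^2\le\lambda_j(r_j-\tau_j),\qquad r_j\ge\tau_j, \tag{2.3}
$$

where $\lambda$ ranges over the unit simplex. The epigraph of a convex quadratic on a polytope is elementary. Thus a PLQ function with $N$ pieces has $\operatorname{lor}(g)\le N$.

### 2.2. Building PLQ functions

Let $\phi$ be a polyhedral convex function with bounded domain. Its *cells* are the projections of the bounded faces of $\operatorname{epi}\phi$.

**Lemma 2.2 (Convexification).** *Let $h$ be continuous on $\operatorname{dom}\phi$ and equal to a convex quadratic on each cell. For large $M$, the function $g=h+M\phi$ is PLQ and has the following property. If $h-\|z\|^2$ is affine on a cell $E$ for some affine map $z$, then the graph of $g$ over each set $\{x\in E\mid z(x)=u\}$ is a face of $\operatorname{epi}g$.*

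*Proof.* Across a wall between two maximal cells, the normal derivative of $\phi$ jumps by a positive constant, while that of $h$ jumps by a bounded amount. For large $M$, the function $h+(M-1)\phi$ is therefore convex on generic segments, and hence convex by continuity. So is $g$.

Suppose that a point of the indicated graph is the midpoint of two points of $\operatorname{epi}g$. Both lie on the graph of $g$, and $g$ is affine on the segment below them. Its convex summand $\phi$ is then affine there too, so the segment lies in $E$. It follows that $\|z\|^2$ is affine on the segment, so $z$ is constant on it. ∎

## 3. Faces of a lift

Fix a lift (2.1) and a nonempty face $\Phi$ of $C$. Put $S_\Phi=S\cap\pi^{-1}(\Phi)$. Let $P(\Phi)$ be the smallest face of $P$ containing $S_\Phi$, and let $\Lambda_c(\Phi)$ be the smallest face of $\mathcal L_c$ containing $\zeta_c(S_\Phi)$. These faces increase with $\Phi$.

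Each $\Lambda_c(\Phi)$ is the origin, a ray, or the whole cone. The *pattern* of $\Phi$ records which case occurs for each $c$, so there are at most $3^k$ patterns. The *type* of $\Phi$ consists of its pattern and $P(\Phi)$. There are finitely many types. For an extreme point $v\in\Phi$, define

$$
I(v,\Phi)=\{c\mid \Lambda_c(v)\text{ and }\Lambda_c(\Phi)\text{ are both rays}\}.
$$

This set depends only on the patterns of $v$ and $\Phi$, and

$$
\Lambda_c(v)=\Lambda_c(\Phi)\qquad\text{for } c\in I(v,\Phi). \tag{3.1}
$$

**Lemma 3.1 (Shared rays).** *Let $v,v'$ be extreme points of $C$ of the same type, and let $\Phi$ be a face containing $v$. If $\Lambda_c(v')=\Lambda_c(v)$ for every $c\in I(v,\Phi)$, then $v'\in\Phi$.*

*Proof.* Choose $\bar u\in\operatorname{ri}S_\Phi$, and choose $u,u'\in S$ above $v,v'$. Then $\bar u\in\operatorname{ri}P(\Phi)$ and $\zeta_c(\bar u)\in\operatorname{ri}\Lambda_c(\Phi)$. Both $u$ and $u'$ lie in $P(v)\subseteq P(\Phi)$.

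We claim that $\zeta_c(u)$ and $\zeta_c(u')$ lie in $\Lambda_c(\Phi)$ for every $c$. This is clear if $\Lambda_c(\Phi)=\mathcal L_c$. Otherwise, either $\Lambda_c(v)=\{0\}$ or $c\in I(v,\Phi)$. In both cases $\Lambda_c(v')=\Lambda_c(v)\subseteq\Lambda_c(\Phi)$.

Hence $\bar u\pm\epsilon(u'-u)\in S$ for small $\epsilon>0$. Since $\Phi$ is a face, it contains both points $\pi(\bar u)\pm\epsilon(v'-v)$. Thus $v'\in C\cap\operatorname{aff}\Phi=\Phi$. ∎

## 4. Lower bounds

### 4.1. Three variables

We first construct arcs of extreme points that are joined to one another by faces, with arbitrary small shifts of the parameter.

**Lemma 4.1 (Prescribed shifts).** *Let $q\ge2$, and let $(\delta_{ij})$ be a skew-symmetric $q\times q$ matrix with $|\delta_{ij}|\le\epsilon:=1/100$. There are a PLQ function $g$ on $\mathbb R^3$ with bounded domain and distinct extreme points*
$$
v_i(t)\in\operatorname{epi}g\qquad(1\le i\le q,\ \ 0<t<1)
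$$
*with the following property. Whenever $i\ne j$ and $t,\,t+\delta_{ij}\in(0,1)$, some face of $\operatorname{epi}g$ contains $v_i(t)$ and $v_j(t+\delta_{ij})$, and no other of these points.*

*Proof.* Identify each node $a\in\{1,\dots,3q-1\}$ with the point $(a,a^2,a^3)$. Let $\phi$ be the largest convex function that takes the value $a^4$ at each node. By Gale's evenness condition [19, Section 5.4], its maximal cells are the tetrahedra
$$
\{a,a+1,b,b+1\},\qquad b\ge a+2 .
$$
Call $V_i=\{3i-2,\,3i-1\}$ a *block*, and call the nodes divisible by three *spacers*. We assign lengths to the edges so that each tetrahedron can be realized, possibly degenerately, in Euclidean space.

For each $j$, define a map $p_j$ from the nodes to the plane by
$$
p_j(3i-2)=(\delta_{ij},0),\qquad p_j(3i-1)=(1+\delta_{ij},0).
$$
Send a spacer $s$ to the point of the upper half-plane at distance $1$ from both $p_j(s-1)$ and $p_j(s+1)$. Under every $p_j$, consecutive nodes are then at distance $1$. Put
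$$
d(a,b)=\|p_j(a)-p_j(b)\|\quad\text{if } b\in V_j,
$$
and put $d(s,s')=1$ for distinct spacers. If $a\in V_i$ and $b\in V_j$, the two resulting values for this edge agree, because $p_j=p_i+(\delta_{ij},0)$ on $V_i\cup V_j$.

If one of the two consecutive pairs forming a tetrahedron is a block $V_j$, then $p_j$ realizes all six lengths. Otherwise the pairs are $\{s,a\}$ and $\{s',b\}$, where $s,s'$ are spacers, $a\in V_i$, and $b\in V_j$. The map $p_j$ realizes the triangle $sab$. The map $p_i+(\delta_{ij},0)$ realizes $s'ab$, with $a$ and $b$ in the same positions on the horizontal axis. Both apexes lie within $4\epsilon$ of $(1/2,\sqrt3/2)$. Rotate one triangle about that axis in $\mathbb R^3$. The distance between the apexes passes from at most $8\epsilon$ to at least $\sqrt3-8\epsilon$, so it takes the value $1$.

In barycentric coordinates, define the continuous function
$$
h=-\sum_{a<b}\lambda_a\lambda_b\,d(a,b)^2 .
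$$
On a tetrahedron realized by $p$, it equals $\|\sum_a\lambda_ap(a)\|^2-\sum_a\lambda_a\|p(a)\|^2$, which is a convex quadratic. Let $g=h+M\phi$ as in Lemma 2.2. Let $v_i(t)$ be the point of its graph above the point a fraction $t$ of the way along the edge $V_i$. Since $h$ is strictly convex on that edge, Lemma 2.2 shows that $v_i(t)$ is extreme.

On the tetrahedron $V_i\cup V_j$, the realization $p_j$ is collinear. Thus $h-z^2$ is affine there, where the scalar affine function $z$ equals $t+\delta_{ij}$ along $V_i$ and $t$ along $V_j$. The level sets of $z$ give the required faces. ∎

We use Lebesgue's covering theorem [16, Theorem IV.2] in the following form. *If finitely many closed sets cover a $d$-dimensional cube, and none meets two opposite facets, then some point belongs to at least $d+1$ of them.*

**Theorem 4.2 (No bound in three variables).** *For every $k$, there is a PLQ function $g$ on $\mathbb R^3$ with bounded domain and $\operatorname{lor}(g)>k$.*

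*Proof.* Let $d=12^k$. Call $n,n'\in\mathbb Z^d$ *neighbors* if $\|n-n'\|_\infty=1$.

*Step 1: the function.* Choose $\theta\in\mathbb R^d$ with $1,\theta_1,\dots,\theta_d$ linearly independent over $\mathbb Q$. Let $\varphi(n)\in[0,1)$ be the fractional part of $\langle\theta,n\rangle$. Set
$$
t(n)=\tfrac12+\epsilon\varphi(n),\qquad i(n)=\big(n\bmod 3,\ \lfloor3\varphi(n)\rfloor\big).
$$
The map $t$ is injective, and there are $q=3^{d+1}$ possible labels $i(n)$.

Neighbors $n,n'$ have different labels, and their labels determine $n'-n$. The labels therefore determine $\varphi(n')-\varphi(n)$ modulo $1$. They also confine this difference to an interval of length $2/3$, so they determine it exactly. Hence
$$
\delta_{i(n)i(n')}:=t(n')-t(n)
$$
is well defined. Set the remaining entries to zero, apply Lemma 4.1, and put $v_n=v_{i(n)}(t(n))$. The $v_n$ are distinct extreme points. For each pair of neighbors, a face $\Phi_{nn'}$ contains $v_n$, $v_{n'}$, and no other $v_{n''}$.

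*Step 2: a coloring.* Suppose that $\operatorname{epi}g$ has a lift with $k$ cones. For each $I\subseteq\{1,\dots,k\}$, define a graph $G_I$ on $\mathbb Z^d$. Join neighbors $n,n'$ if $v_n$ and $v_{n'}$ have the same pattern and $I(v_n,\Phi_{nn'})=I$. In that case $I(v_{n'},\Phi_{nn'})=I$ as well.

By (3.1), the rays $\Lambda_c(v_n)$ with $c\in I$ are constant on each component of $G_I$. If $nn'$ is an edge of a component, Lemma 3.1 shows that every vertex of that component with the same type as $n$ is $n$ or $n'$. Each component thus has at most two vertices of each type. In particular, the components have uniformly bounded size.

Let $\mathcal B$ be the family of all components of all $2^k$ graphs, counted with multiplicity and including isolated vertices. Two equal or neighboring lattice points with the same pattern lie in a common member of $\mathcal B$.

*Step 3: a covering.* For $x\in\mathbb R^d$, the weights
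$$
\omega_x(n)=\prod_{l=1}^d\max\{0,\,1-|x_l-n_l|\}
$$
form a probability measure on $\mathbb Z^d$. Any two points of its support are equal or neighbors. Two independent samples have the same pattern with probability at least $3^{-k}$. Therefore
$$
\sum_{B\in\mathcal B}\omega_x(B)^2\ge3^{-k},\qquad \sum_{B\in\mathcal B}\omega_x(B)=2^k .
$$
It follows that $\omega_x(B)\ge6^{-k}$ for at least one member $B$, and for at most $12^k$ members.

The closed sets $\{x\mid\omega_x(B)\ge6^{-k}\}$ thus cover $\mathbb R^d$, and no point lies in more than $12^k=d$ of them. They form a locally finite family with uniformly bounded diameters. On a sufficiently large cube, this contradicts Lebesgue's theorem. ∎

### 4.2. Polynomial growth

The examples above have irrational data, and their number of pieces is doubly exponential in $k$. Both features disappear when shifts of an interval are replaced by rotations of a sphere.

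Let $U$ and $W$ be the rotations of $\mathbb R^3$ through $\arccos(3/5)$ about the first two coordinate axes. These rational matrices generate a free group of rank two [26]. We also use standard facts about semialgebraic sets [4]. The class is closed under first-order definitions, its members have finitely many connected components, and semialgebraic maps are $C^1$ outside a lower-dimensional set.

**Theorem 4.3 (Polynomial lower bound).** *For every $k\ge1$, there is a PLQ function $g$ on $\mathbb R^{14}$ with bounded domain, rational data, at most $(3k)^{84}$ pieces, and $\operatorname{lor}(g)\ge k$.*

*Proof.* Put $\Delta=3k^2$, and write $[n]=\{1,\dots,n\}$. We use Elekes's configuration [19, Section 4.2]. It consists of the $2\Delta^3$ points of $[\Delta]\times[2\Delta^2]$ and the $\Delta^3$ lines with slope in $[\Delta]$ and intercept in $[\Delta^2]$. There are $\Delta^4$ incidences. Number the points $a_i$ and the lines $\ell_j$ by positive integers.

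*Step 1: the function.* Let $\nu(s,t)=(s,t,s^2,st,t^2)$, and define
$$
V_i(w)=\big(\nu(a_i),\ U^iw,\ U^iWw,\ U^iW^2w\big)\in\mathbb R^{14},\qquad Q_i=V_i([-1,1]^3).
$$
Let $Q$ be the convex hull of all the $Q_i$, and let $E_j$ be the convex hull of those with $a_i\in\ell_j$. The squared distance from $a$ to a fixed point or line is an affine function of $\nu(a)$. Hence the $Q_i$ and $E_j$ are proper faces of $Q$. Two different faces $E_j$ are disjoint or meet in one $Q_i$.

By the Cayley–Hamilton theorem, $W^j$ is a linear combination of the identity, $W$, and $W^2$. So there is a linear map $z_j$ such that
$$
z_j(V_i(w))=U^iW^jw\qquad\text{for all } i,w.
$$
On the union $X$ of the faces $Q_i$ and $E_j$, we can therefore define $h_0$ consistently by $h_0(V_i(w))=\|w\|^2$ and $h_0=\|z_j\|^2$ on $E_j$.

Subdivide $Q$ by starring each face not contained in $X$ at the average of its vertices, in order of decreasing dimension. The result is the cell complex of a polyhedral convex function $\phi$, obtained from zero by slightly lowering each new vertex in turn [7, Section 4.3]. Each cell is the join of a possibly empty face $G\subseteq X$ and some new vertices $b_1,\dots,b_r$. The $Q_i$ and $E_j$ remain cells. Define
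$$
h\Big(\lambda x+\sum_s\lambda_sb_s\Big)=\lambda^2h_0(x)
$$
for convex combinations with $x\in G$, taking the value zero when $\lambda=0$. This function is continuous, and on each cell it is the squared norm of an affine map. Let $g=h+M\phi$ as in Lemma 2.2. All choices can be made rational.

The number of maximal cells is at most the number of complete flags of faces of $Q$. A flag is determined by an ordered list of at most $14$ vertices, and $Q$ has at most $16\Delta^3\le(3k)^6$ vertices. This gives the bound on the number of pieces.

*Step 2: a forest.* For $w,u$ in the unit sphere $\mathbb S^2$, let $v_i(w)$ be the point of the graph of $g$ above $V_i(w)$. Let $\Phi_j(u)$ be the part of the graph above $\{x\in E_j\mid z_j(x)=u\}$. By Lemma 2.2, these are extreme points and faces of $\operatorname{epi}g$. Moreover,
$$
v_i(w)\in\Phi_j(u)\quad\Longleftrightarrow\quad a_i\in\ell_j\ \text{ and }\ u=U^iW^jw. \tag{4.1}
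$$
Let $\Gamma$ be the bipartite graph of these incidences. Its vertices form $3\Delta^3$ copies of $\mathbb S^2$, and its edges, parametrized by $w$, form $\Delta^4$ copies. Give each copy its uniform probability measure. On each copy of edges, both endpoint maps preserve measure.

Passing from $v_i(w)$ through a face with index $j$ to a point with index $i'$ applies $W^{-j}U^{i-i'}W^j$ to $w$. Along a cycle, successive point indices differ, and so do successive line indices. The product around the cycle is therefore a nontrivial word in $U,W$, and such a rotation fixes only two points of $\mathbb S^2$. Thus $\Gamma$ becomes a forest after countably many edges are deleted.

*Step 3: a coloring.* Suppose that $\operatorname{epi}g$ has a lift with $l$ cones. If $\Lambda_c(v_i(w))$ is a ray, let $\rho_{ic}(w)$ be its unit vector. Otherwise put $\rho_{ic}(w)=0$. These maps are semialgebraic, as are the sets on which $v_i(w)$ or $\Phi_j(u)$ has a given type.

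Fix an incidence $a_i\in\ell_j$. Partition $\mathbb S^2$ into finitely many semialgebraic sets on which the type of $v_i(w)$ and the set
$$
I=I\big(v_i(w),\Phi_j(U^iW^jw)\big)
$$
are constant. By Lemma 3.1 and (4.1), the map $(\rho_{ic})_{c\in I}$ is injective on each part. By the constant rank theorem, its derivative has rank two outside a lower-dimensional set. So for almost every $w$ there are $c\le c'$ in $I$ such that $(\rho_{ic},\rho_{ic'})$ is an immersion near $w$. Color the edge with the first such pair. This uses at most $l(l+1)/2\le l^2$ colors.

By (3.1), the rays $\Lambda_c$ and $\Lambda_{c'}$ are constant on a component of color $(c,c')$. For fixed $i$, the parameters $w$ of its vertices $v_i(w)$ are thus isolated points of one fiber of $(\rho_{ic},\rho_{ic'})$. A semialgebraic set has finitely many isolated points. Since $\Gamma$ has bounded degree, every monochromatic component is finite.

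*Step 4: counting.* Fix a color. Root each of its finite trees at the lexicographically first vertex, and send each edge to its endpoint farther from the root. This map is Borel and injective, and it agrees piecewise with the endpoint maps. The edges of that color therefore have measure at most $3\Delta^3$. Summing over colors gives $\Delta^4\le3\Delta^3l^2$, so $l\ge k$. ∎

## 5. Misfits of one or two variables

We now show that three is the smallest dimension in which Theorem 4.2 can hold.

### 5.1. Folds

A *Euclidean complex* is a finite simplicial complex whose simplices carry Euclidean metrics that agree on common faces. A *piecewise isometry* is a continuous map that is an affine isometry on each cell of a finite polyhedral subdivision. The following result builds on work of Zalgaller, Krat, and Akopyan.

**Theorem 5.1 (Isometric embedding [20, Corollary 1.3]).** *Every Euclidean complex admits an injective piecewise isometry into a Euclidean space.*

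A *fold* of $\mathbb R^r$ is an injective, positively homogeneous piecewise isometry from $\mathbb R^r$ into a Euclidean space. A fold preserves norms and is $1$-Lipschitz. The proof of the next lemma is in Appendix A.

**Lemma 5.2 (Folding).** *Consider finitely many systems $(K,K',z,z',\beta)$, where $K,K'$ are polyhedral cones, $z,z'$ are linear maps into $\mathbb R^r$, and $\beta$ is bilinear. Suppose that each satisfies, on $K\times K'$,*
$$
2\beta(x,x')\le\|z(x)\|^2+\|z'(x')\|^2,\quad\text{with equality only if } z(x)=z'(x'). \tag{5.1}
$$
*Then there is a fold $F$ such that every system satisfies, on $K\times K'$,*
$$
\beta(x,x')\le\langle F(z(x)),F(z'(x'))\rangle. \tag{5.2}
$$

### 5.2. Sets that fit into one cone

Let $g$ be PLQ on $\mathbb R^m$, where $m\le2$. By passing to the affine hull, we may assume that its bounded domain has dimension $m$. Subdivide the domain into a polyhedral complex such that, on each maximal cell $T$, the function $g$ agrees with a quadratic
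$$
g_T(x)=\|H_Tx\|^2+\text{affine}.
$$
Call two points *linked* if they have a common subgradient. Equivalently, $g$ is affine on the segment between them. This defines a graph on any subset of the domain.

**Proposition 5.3 (One cone).** *Let $Z\subseteq\operatorname{dom}g$ be a finite union of polytopes whose link graph has components of uniformly bounded cardinality. Then some elementary subset of $\operatorname{epi}g$ contains the graph of $g$ over $Z$.*

*Proof.* For $x\in Z$ and $x'\in T$, put
$$
D_T(x,x')=g(x)-g(x')-\langle\nabla g_T(x'),x-x'\rangle\ge0 .
$$
This vanishes exactly when $\nabla g_T(x')\in\partial g(x)$.

*Step 1: gluing.* Let $Y$ be the disjoint union of the polytopes $H_TT$. Say that $x\in Z$ is *attached* to the point $H_Tx'$ of $Y$ if $D_T(x,x')=0$. This is well defined because $\nabla g_T(x')$ depends only on $H_Tx'$.

The zero set of $D_T$ is a finite union of polytopes, which we may choose so that $x$ stays in a single cell $T_0$ on each. Let $(x_s,x_s')$ be a segment in one of them, and put $p_s=\nabla g_T(x_s')$. At interior values of $s$ we have $\frac{d}{ds}g(x_s)=\langle p_s,\dot x\rangle$, so $\langle\dot p,\dot x\rangle=2\|H_{T_0}\dot x\|^2$. Hence
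$$
g^\star(p_s)=\langle p_s,x_s\rangle-g(x_s)
$$
has second derivative $2\|H_{T_0}\dot x\|^2$. The same calculation applies to $x_s'$. Therefore
$$
\|H_{T_0}\dot x\|=\|H_T\dot x'\|. \tag{5.3}
$$

Identify points of $Y$ that are attached to a common point of $Z$. By (5.3), these identifications are given by finitely many isometries between polytopes, and each point of $Z$ is attached to boundedly many points. Points of $Z$ attached to the same point are linked. The resulting equivalence classes in $Y$ are therefore finite.

An interior point of a two-dimensional $H_TT$ is identified with no other point. Indeed, $g$ is differentiable at its preimage, and that preimage is linked to no other point. So all nontrivial identifications are between segments or points. Mark their endpoints, the vertices of $Y$, and the finitely many points equivalent to these. Each identification then maps the subsegments between marks onto subsegments. After two barycentric subdivisions, the quotient is a Euclidean complex.

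Embed it by Theorem 5.1, and compose with the maps $H_T$. This gives piecewise affine maps $z_T:T\to\mathbb R^r$ for which $g-\|z_T\|^2$ is piecewise affine. They agree on $Z$, where they define a single map $z$, and
$$
D_T(x,x')=0\quad\Longrightarrow\quad z(x)=z_T(x'). \tag{5.4}
$$

*Step 2: folding.* Cover each $Z\times T$ by finitely many products of polytopes on which $z,z_T$ are affine and $D_T$ is quadratic. On each product,
$$
D_T(x,x')=\|z(x)\|^2+\|z_T(x')\|^2-2\beta(x,x'),
$$
where $\beta$ is affine in each argument.

We use the following error bound of Luo and Sturm [18]. If a quadratic $D$ has a zero in a polytope, then on that polytope the distance to its zero set there is at most a constant times $|D|^{1/2}$. Together with (5.4), or with compactness if there is no zero, this gives $D_T\ge\gamma\|z-z_T\|^2$ for some $\gamma>0$.

Append one large constant coordinate to $z$ and to all the $z_T$, and adjust $\beta$ accordingly. Since these maps are bounded, we can arrange that $(\|z\|-\|z_T\|)^2\le\frac\gamma2\|z-z_T\|^2$. Then
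$$
2\|z\|\|z_T\|-2\beta=D_T-(\|z\|-\|z_T\|)^2\ge\tfrac\gamma2\|z-z_T\|^2 .
$$
After each argument is homogenized, (5.1) therefore holds on the cones over the two polytopes. Compose $z$ and the $z_T$ with the fold of Lemma 5.2. Since norms are preserved, we obtain
$$
\|z(x)-z_T(x')\|^2\le D_T(x,x')\qquad(x\in Z,\ x'\in T). \tag{5.5}
$$

*Step 3: the lift.* The function $\tau_0=g-\|z\|^2$ is piecewise affine on $Z$. Hence
$$
\Omega=\operatorname{conv}\{(x,z(x),\tau_0(x))\mid x\in Z\}
$$
is a polytope, and its elementary set (2.2) contains the graph of $g$ over $Z$.

Fix $x'\in T$, and put $w'=z_T(x')$. By (5.5), the affine inequality
$$
\tau+2\langle w',w\rangle-\|w'\|^2\ \ge\ g(x')+\langle\nabla g_T(x'),x-x'\rangle
$$
holds at the generators $(x,w,\tau)$ of $\Omega$, and hence on all of $\Omega$. Its left side is at most $\tau+\|w\|^2$. For a given point of $\Omega$, take $x'=x$ to obtain $\tau+\|w\|^2\ge g(x)$. Thus the elementary set lies in $\operatorname{epi}g$. ∎

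### 5.3. Two cones suffice

**Theorem 5.4 (Low dimensions).** *If $m\le2$ and $g$ is PLQ on $\mathbb R^m$ with bounded domain, then $\operatorname{lor}(g)\le m$.*

*Proof.* Let $X$ be the set of points below the extreme points of $\operatorname{epi}g$. The epigraph is the convex hull of the upward rays from those extreme points. By (2.3), it suffices to cover $X$ by $m$ sets that satisfy Proposition 5.3.

The link relation is semilinear, that is, a finite Boolean combination of polyhedra. So is $X$, which consists of the points of the domain that are not midpoints of two distinct linked points. If $m=1$, only vertices of the complex can be linked to other points within $\operatorname{cl}X$, so we may take $Z=\operatorname{cl}X$.

Let $m=2$. Each ray from a point $x$ contains at most one other point of $X$ linked to $x$. Its direction must lie in $\ker H_T$ for a cell $T$ that it enters. This has three consequences.

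1. Every point is linked to finitely many points of $X$. A cell with $H_T\neq0$ contributes finitely many directions. If $H_T=0$ and the ray enters $\operatorname{int}T$, the linked point is a vertex of the polygon $\{g=g_T\}$.
2. A point of $X$ in $\operatorname{int}T$ is linked to no other point, because $H_T$ must be injective.
3. A point of $X$ on an open edge is linked to at most two other points of $X$, neither on that edge. Indeed, $g$ is strictly convex along the edge, and each adjacent cell contributes at most one direction. If an adjacent cell has injective $H_T$, there is at most one such point.

Process the open edges in any order. From each, put into $X_1$ all points of $X$ that are not linked to a point already in $X_1$. Let $X_2=X\setminus X_1$. Both sets are semilinear. No two points of $X_1$ are linked. A point of $X_2$ on an open edge has a neighbor in $X_1$, and so has at most one neighbor in $X_2$. Once the vertices of the complex are deleted, the components of $X_1$ and $X_2$ thus have at most two points.

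Put $Z_j=\operatorname{cl}X_j$. Apart from finitely many points, taking closures adds only points on open edges of cells with injective $H_T$. These belong to $X$ and have at most one neighbor in $X$. Hence, after a finite set is deleted, the components of $Z_j$ have at most four points. By property 1, restoring that finite set leaves the component sizes bounded. Proposition 5.3 therefore applies to $Z_1$ and $Z_2$. ∎

One cone is needed for $x^2$ on an interval, since its epigraph is not polyhedral. The following example completes the proof of (1.2).

**Example 5.5 (Two cones are needed).** Fix an irrational $\theta\in(0,1)$. Let $\psi$ be continuous on $[0,1]$, with slopes $-1,1,-1,1$ on the four intervals cut out by $\theta/2$, $\theta$, and $(1+\theta)/2$. On $[-1,1]\times[0,1]$, define
$$
\begin{aligned}
h(s,t)&=s^2+t^2+2\max\{-s,0\}\,|t-\tfrac12|+2\max\{s,0\}\,\psi(t),\\
\phi(s,t)&=|s|+|t-\tfrac12|+|t-\tfrac\theta2|+|t-\theta|+|t-\tfrac{1+\theta}2|.
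\end{aligned}
$$
On each cell, $h$ is $(s\pm t)^2$ plus an affine function. Let $g=h+M\phi$ as in Lemma 2.2. The corresponding level segments of $s\pm t$ give edges of $\operatorname{epi}g$.

On the left, these edges join $(0,t)$ to $(0,1-t)$. On the right, they join $(0,t)$ to $(0,(\theta-t)\bmod1)$. The composition is an irrational rotation, so the edges contain an infinite, connected, locally finite graph.

Suppose that one cone suffices. If $I(v,\Phi)=\emptyset$ for an edge $\Phi$ at $v$, then Lemma 3.1 allows at most two extreme points of the type of $v$. There are thus finitely many such $v$. Deleting them leaves an infinite component, on which the ray is constant by (3.1). Lemma 3.1 allows only two vertices of each type in that component, a contradiction. Hence $\operatorname{lor}(g)=2$.

## 6. Discussion

The single cone found in [1] reflects the representation (1.1). Piecewise linear-quadratic structure alone does not bound the number of cones once the misfit has three variables. The obstruction is that finitely many pieces can generate infinite chains of faces, and the number of cones must grow with the complexity of those chains.

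The lower bounds concern exact formulations. Approximate ones need no cones at all [3]. The proof of Theorem 4.2 uses only the fact that the proper nonzero faces of a Lorentz cone are rays, so it applies equally to $p$-norm cones with $1<p<\infty$.

Three questions remain open. In a fixed dimension of at least fourteen, the worst case for $N$ pieces lies between a constant multiple of $N^{1/84}$ and $N$, and we have not tried to optimize the exponent. We do not know whether Theorem 4.2 holds with rational data. Finally, Theorem 5.4 does not cover planar functions for which both $g$ and $g^\star$ have unbounded domain.

## Appendix A. Proof of Lemma 5.2

*Combining folds.* We first show that for any folds $F_1,\dots,F_s$ of $\mathbb R^r$, there is a fold $F$ such that

$$
\langle F(w),F(w')\rangle\ge\langle F_j(w),F_j(w')\rangle\qquad\text{for all } j,w,w'. \tag{A.1}
$$

For each $j$, take a cube containing $F_j([-1,1]^r)$. Glue these cubes together by identifying $F_1(w),\dots,F_s(w)$ for each $w\in[-1,1]^r$. The $F_j$ are injective piecewise isometries, so after triangulation the result is a Euclidean complex. Let $J$ embed it as in Theorem 5.1, with the common origin sent to zero.

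The map $J$ is $1$-Lipschitz on each cube. The composition $J\circ F_j$ does not depend on $j$, and it is positively homogeneous near zero. Its homogeneous extension $F$ is a fold with $\|F(w)-F(w')\|\le\|F_j(w)-F_j(w')\|$. Since folds preserve norms, this gives (A.1).

*Reductions.* By (A.1), it suffices to treat one system, and we may subdivide its cones. We use induction on $r$. The case $r=0$ is immediate.

Rescaling the two arguments in (5.1) gives $\beta(x,x')\le\|z(x)\|\|z'(x')\|$. Subdivide so that each coordinate of $z$ has constant sign on $K$, and each coordinate of $z'$ has constant sign on $K'$. A generator of $K$ in $\ker z$ contributes a nonpositive amount to $\beta$ and does not affect the right side of (5.2). We may discard such generators, and likewise for $K'$. Then $z$ and $z'$ vanish on their cones only at the origin.

The pairs with $\|z(x_0)\|=\|z'(x_0')\|=1$ now form a compact set. By homogeneity and (A.1), it suffices to find, for each such pair, a fold that satisfies (5.2) in a neighborhood of it. Write $a=z(x_0)$ and $a'=z'(x_0')$.

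*Case 1: $\beta(x_0,x_0')<1$.* If $a=a'$, use the identity. Otherwise, let $e$ be the unit vector along $a-a'$, and define
$$
F(w+se)=(w,\ |s|\cos\epsilon,\ s\sin\epsilon)\qquad(w\perp e).
$$
For small $\epsilon>0$ this is a fold, and $\|F(a)-F(a')\|=\|a-a'\|\sin\epsilon$. Thus (5.2) holds strictly at $(x_0,x_0')$, and hence nearby.

*Case 2: $\beta(x_0,x_0')=1$.* Then $a=a'$ by (5.1). Let $T$ be the tangent cone at $x_0$ to $\{x\in K\mid\langle a,z(x)\rangle=1\}$, and define $T'$ in the same way. After positive rescaling, every nearby pair has the form $(x_0+\eta,\,x_0'+\eta')$ with small $\eta\in T$ and $\eta'\in T'$. The vectors $z(\eta)$ and $z'(\eta')$ lie in $a^\perp$.

Put $\alpha(\eta)=-\beta(\eta,x_0')$ and $\alpha'(\eta')=-\beta(x_0,\eta')$. For all small $\eta\in T$ and $\eta'\in T'$, condition (5.1) reads
$$
2\beta(\eta,\eta')\le2\alpha(\eta)+2\alpha'(\eta')+\|z(\eta)\|^2+\|z'(\eta')\|^2,
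$$
with equality only if $z(\eta)=z'(\eta')$. The first-order terms show that $\alpha\ge0$ on $T$ and $\alpha'\ge0$ on $T'$. Let $T_0$ and $T_0'$ be the faces on which they vanish. By homogeneity, the system $(T_0,T_0',z,z',\beta)$ satisfies (5.1) in $a^\perp$.

By induction, there is a fold $F_0$ of $a^\perp$ such that
$$
E(\eta,\eta'):=\langle F_0(z(\eta)),F_0(z'(\eta'))\rangle-\beta(\eta,\eta')\ge0\qquad\text{on } T_0\times T_0'.
$$
On the ball of radius $\epsilon$, the function $E$ has Lipschitz constant $O(\epsilon)$. Projection onto the cone $T_0\times T_0'$ maps that ball into itself. By Hoffman's bound [15], it moves a point of $T\times T'$ by $O(\alpha(\eta)+\alpha'(\eta'))$. For small $\epsilon$, it follows that $E\ge-\alpha-\alpha'$ on the part of $T\times T'$ in the ball.

Finally, define the fold $F(sa+w)=(s,F_0(w))$ for $w\perp a$. At $(x_0+\eta,\,x_0'+\eta')$, the right side of (5.2) minus the left side equals
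$$
\alpha(\eta)+\alpha'(\eta')+E(\eta,\eta')\ge0 .
$$
This completes the induction. ∎
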